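\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\Fh}{\widehat F}
\newcommand{\Eh}{\widehat E}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}

\title{Sub-Quartic Width Suffices for Learning\\ Neural Network Classifiers with Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how wide a network must be for gradient descent, started at the standard Gaussian initialization, to learn data with neural tangent kernel (NTK) margin $\gamma$. For $L$ hidden layers and $n$ samples, Taheri, Thrampoulidis and Mazumdar obtained the test rate $\widetilde O(e^{O(L)}/(\gamma^2n))$ at width $\widetilde O(\gamma^{-(6L+4)})$. Even for one hidden layer, the smallest exponent known for smooth activations is $4$. We go below $4$ at every depth. For analytic activations, the exponential loss and the usual bounded-separator margin condition, width $\widetilde O(\gamma^{-3})$ gives the same test-error rate, with high probability. The width drops to $\gamma^{-2-o(1)}$ for band-limited activations, and to $\widetilde O(d^2)$ for softplus networks on the $d$-dimensional XOR distribution. For the logistic loss we obtain these widths at any fixed accuracy, and we obtain the full rate for one band-limited hidden layer. In this last setting we also show that the exponent $2$ is optimal.
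\end{abstract}

\section{Introduction}
\subsection{Overview}
Gradient descent (GD) learns a classifier with a network of polylogarithmic width whenever the NTK \cite{jacot} separates the data with a fixed margin $\gamma$ \cite{jt,chen,tt}. The margin typically shrinks with the dimension, so the power of $1/\gamma$ decides how large the network has to be. For deep smooth networks, Theorem 2.1 of Taheri, Thrampoulidis and Mazumdar \cite{ttm} needs width $m\gtrsim\rho^{6L+4}$. Here $\rho$ is the distance from initialization to weights of small loss, and $\rho=\widetilde O(1/\gamma)$ for separable data. They ask whether the dependence on $\gamma$ can be reduced.

Better Hessian estimates lower this exponent, but only as far as $4$. A Hessian of norm $m^{-1/2}$ lets the tangent features drift by $\rho/\sqrt m$, and this is below the margin only when $m\gtrsim\gamma^{-4}$. We show that the drift need not be below the margin. For an analytic activation, many neurons keep a fixed proportion of their own correlation with the labels under every perturbation of inverse-polylogarithmic size, even when that correlation is polynomially small. The margin therefore survives on a much larger ball. Table \ref{tab} compares the resulting widths with earlier ones.

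\begin{table}[t]
\centering\small
\begin{tabular}{llllll}
\toprule
&Depth&Activation&Loss&Margin condition&Width\\
\midrule
\cite{ttm}&any&smooth&logistic&own NTK&$\gamma^{-(6L+4)}$\\
\cite{li}&any&ReLU&logistic&own NTK&$n^3d\,\gamma^{-8}$\\
\cite{tt}&1&smooth&logistic&own NTK&$\gamma^{-4}$\\
\midrule
Cor.~\ref{cor}(i)&any&analytic&exponential&shallow NTK, bounded separator&$\gamma^{-3}$\\
Cor.~\ref{cor}(ii)&any&band-limited&exponential&shallow NTK&$\gamma^{-2-o(1)}$\\
Cor.~\ref{cor}(iii)&any&softplus&exponential&quadratic form&$\gamma^{-2}$\\
Cor.~\ref{cor}(iv)&any&erf, scale $\beta$&exponential&own NTK&$\gamma^{-2-O(1/\log(1/\beta))}$\\
Thm.~\ref{thm:log}(b)&1&band-limited&logistic&own NTK&$\gamma^{-2-o(1)}$\\
\bottomrule
\end{tabular}
\caption{Widths that give test error $\widetilde O(1/(\gamma^2n))$, up to logarithms and depth-dependent factors.}
\label{tab}
\end{table}

Our results are as follows.
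\begin{itemize}
\item Theorem \ref{thm:main} gives training loss $\widetilde O(1/(\gamma^2T))$ after $T$ steps, and test error $\widetilde O(1/(\gamma^2n))$, at width $\widetilde O(1/(\alpha\gamma^2))$. Here $\alpha$ is the fraction of neurons that can be deleted without losing the margin. All layers are trained, and no bound involves the input dimension.
\item Corollary \ref{cor} bounds $\alpha$ from below under four margin conditions. Each gives an exponent smaller than $4$ at every depth.
\item Theorem \ref{thm:log} treats the logistic loss, and Theorem \ref{thm:lower} gives the matching lower bound for one hidden layer.
\end{itemize}

These results do not contain the theorem of \cite{ttm} in its full generality. They need an analytic activation, and a margin rather than an arbitrary target vector. They bound the test error and a truncated test loss, with higher powers of the logarithm. For the logistic loss and $L\ge2$, our width is polynomial in the inverse target error.

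\subsection{Prior works}
\paragraph{Width under a margin condition.}
The bounded-separator condition on the shallow NTK goes back to \cite{nitanda}. For ReLU networks it yields width $\widetilde O(\gamma^{-8})$, both with one hidden layer \cite{jt} and at any depth \cite{chen}. The fast test rate for deep ReLU networks is proved in \cite{li}. For smooth activations, \cite{tt} reach $\widetilde O(\gamma^{-4})$ with one hidden layer and fixed output weights. The exponent $6L+4$ of \cite{ttm} comes from the Hessian estimate of \cite{liu}, which is sharpened in \cite{banerjee}. Width $\widetilde O(\gamma^{-2})$ appears in \cite{munteanu} for one hidden ReLU layer. That result uses paired initial weights, drops the factor $m^{-1/2}$, and relies on homogeneity to keep the tangent features fixed. We know of no earlier exponent below $4$ for NTK-separable data and the standard initialization.

\paragraph{Related techniques.}
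Tikhomirov \cite{tikh} proves that narrow deep leaky-ReLU networks learn Gaussian mixtures. He tests the backpropagated signal against the product of the initial weight matrices, and Lemma \ref{lem:pos} uses the same device. Bounding the path length through a gradient lower bound is classical; see \cite{oymak,tikh}. Lemma \ref{lem:stable} is in the spirit of relative derivative bounds for Gaussian polynomials \cite{kane,km}, and its rotation argument follows Kane's. Daniely and Granot \cite{dg} showed that analytic networks generalize at a rate governed by the Frobenius distance from a reference point. We prove the fast-rate variant that we need as an auxiliary step.

\subsection*{Notation}
The positive constants $C,c$ depend only on the activation and may change from line to line. Subscripts indicate further dependence. We write $\|\cdot\|$ for the Euclidean norm of the entries of a vector or tensor, and $\|\cdot\|_2$ for the spectral norm. The standard Gaussian measure on $\R^d$ is $\mu$, and $L^r=L^r(\mu)$. The probability simplex in $\R^n$ is $\Delta_n$, and $\B(R)=\{w:\|w-w_0\|\le R\}$. For a horizon $T$ and a failure probability $\delta\le1/2$, we put $\Lambda=\log(mnT/\delta)$.

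\section{Main results}
The samples $(x_i,y_i)_{i\le n}$ are i.i.d., with $x_i\in\R^d$, $\|x_i\|\le1$ and $y_i\in\{\pm1\}$. The network has $L$ hidden layers of width $m$ in the NTK scaling:
\[
h^0=x,\qquad z^\ell=W_\ell h^{\ell-1},\qquad h^\ell=\sigma(z^\ell)/\sqrt m,\qquad \Phi(w,x)=z^{L+1}\in\R.
\]
The initial weights $w_0=(W_{1,0},\dots,W_{L+1,0})$ have i.i.d.\ $N(0,1)$ entries and are independent of the data. GD iterates
\[
w_{t+1}=w_t-\eta\nabla\Fh(w_t),\qquad \Fh(w)=\frac1n\sum_{i=1}^nf(y_i\Phi(w,x_i)).
\]

\begin{assumption}[Activation]\label{a:act}
We have $\sigma(0)=0$ and $|\sigma'|\le1$ on $\R$. The function $\sigma$ extends holomorphically, with bounded derivative, to a strip around $\R$. If $L\ge2$, then also $\min_{0\le r\le2}\E\,\sigma'(rZ)>0$ for $Z\sim N(0,1)$.
\end{assumption}
Examples are $\tanh$, $\sin$, the softplus $\log(1+e^z)-\log2$, and suitable multiples of erf and GELU.

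\subsection{Train and test bounds below quartic width}
For $q\in\Delta_n$ and $u\in\R^d$ define
\[
g_q(u)=\sum_iq_iy_i\sigma(u^\top x_i),\qquad \gamma_q^2=\int\big(g_q^2+\|\nabla g_q\|^2\big)\,d\mu .
\]
By duality, a kernel $\Theta$ separates the sample with margin $\gamma$ exactly when $\sum_{i,j}q_iq_jy_iy_j\Theta(x_i,x_j)\ge\gamma^2$ for all $q\in\Delta_n$. For the \emph{shallow NTK}, the infinite-width kernel with $L=1$, this reads $\gamma_q\ge\gamma$. Our next assumption records how many neurons can be spared. It includes a second-derivative term, which only makes it easier to satisfy.

\begin{assumption}[$(\gamma,\alpha)$-separability]\label{a:sep}
Let $\gamma,\alpha\in(0,1]$ and $N_q^2=g_q^2+\|\nabla g_q\|^2+\|\nabla^2g_q\|^2$. For almost every sample and every $q\in\Delta_n$,
\[
\Gamma_\alpha(q):=\inf_{\mu(B)\le\alpha}\Big(\int_{\R^d\setminus B}N_q^2\,d\mu\Big)^{1/2}\ge\gamma .
\]
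\end{assumption}

\begin{assumption}[Loss]\label{a:loss}
The loss $f$ is positive, $f'$ is locally Lipschitz and $f(0)\in[1/2,1]$. For some $\kappa\ge1$ we have $f/\kappa\le-f'\le f$, and $|f''|\le f$ almost everywhere.
\end{assumption}
The exponential loss has $\kappa=1$. The logistic loss on $[-b,\infty)$, continued in a $C^1$ way by an exponential below $-b$, has $\kappa\le2(b+1)$.

\begin{theorem}[Train and test bounds]\label{thm:main}
Let Assumptions \ref{a:act}--\ref{a:loss} hold. There is a constant $C$ such that, if
\begin{equation}\label{eq:width}
m\ge\frac{C^L\kappa^2\Lambda^{20}}{\alpha\gamma^2},\qquad \eta\le\frac{C^{-L}}{\max\{1,\Fh(w_0)\}},
\end{equation}
then with probability at least $1-\delta$ over the sample and the initialization,
\begin{gather}
\max_{t\le T}\|w_t-w_0\|\le\frac{C^L\kappa\Lambda^6}{\gamma},\qquad
\Fh(w_T)\le\frac{C^L\kappa^2\Lambda^{10}}{\gamma^2\eta T},\label{eq:train}\\
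\E_{x,y}\min\{1,f(y\Phi(w_T,x))\}\le15\,\Fh(w_T)+\frac{C^L\kappa^2\Lambda^{13}}{\gamma^2n}.\label{eq:test}
\end{gather}
\end{theorem}

The test error is at most twice the left side of \eqref{eq:test}. The initial loss is bounded in probability (Appendix \ref{app:pre}), so $\eta$ need not depend on $m,n,T$ or $\gamma$. For the exponential loss and $T=n$, the test error is thus $\widetilde O(e^{O(L)}/(\gamma^2n))$. This is the rate of \cite{ttm}, now with high probability over the sample rather than in expectation.

\begin{remark}
The main step is Proposition \ref{prop}. It shows that the tangent features keep margin $\widetilde\Omega(\gamma)$ at \emph{every} point of a ball of radius $\widetilde\Omega(\sqrt{\alpha m})$ around $w_0$. The analysis of \cite{ttm} works within radius $m^{1/(6L+4)}$, and an ideal Hessian bound certifies the margin only within radius $\gamma\sqrt m$.
\end{remark}

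\subsubsection{Specializing to familiar margin conditions}
Call $\sigma$ \emph{band-limited} if $\sup_\R|\sigma^{(l)}|\le C^l$ for all $l\ge1$, as is the case for trigonometric polynomials. The widths below omit the factor $C^L\kappa^2$ and logarithms.

\begin{corollary}[Margin conditions]\label{cor}
Let Assumption \ref{a:act} hold and let $\gamma\le1$. Conditions on the data are understood almost surely.
\begin{enumerate}
\item[(i)] Suppose that $y\int\sigma'(u^\top x)\langle v(u),x\rangle\,d\mu(u)\ge\gamma$ for some $v$ with $\sup_u\|v(u)\|\le1$. Then the data are $(\gamma/2,\gamma/2)$-separable, so width $\gamma^{-3}$ suffices.
\item[(ii)] Suppose that $\sigma$ is band-limited and the shallow NTK has margin $\gamma$. For every $\theta>0$ the data are $(\gamma/2,c_\theta\gamma^\theta)$-separable, so width $C_\theta\gamma^{-2-\theta}$ suffices.
\item[(iii)] Suppose that $\sigma$ is the softplus and $y\,x^\top Ax\ge\gamma$ for a matrix $A$ of Frobenius norm one. Then the data are $(c\gamma,1/2)$-separable, so width $\gamma^{-2}$ suffices.
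\item[(iv)] Suppose that $\sigma(z)=\operatorname{erf}(\beta z/\sqrt2)$ with $0<\beta\le1/3$, that $\|x\|=1$, and that the infinite-width NTK of the depth-$L$ network has margin $\gamma$. Put
\[
\gamma'=\frac{c\gamma}{\sqrt{L\log(2L/\gamma)}},\qquad\theta=\frac{\log81}{\log(1+\beta^{-2})}<2 .
\]
Then the data are $(\gamma',c\gamma'^{\,\theta})$-separable, so width $\gamma^{-2-\theta}$ suffices.
\end{enumerate}
\end{corollary}

Condition (i) is the one used in \cite{nitanda,jt,munteanu} and, for deep networks, in \cite{chen}. Part (iii) covers the XOR distribution, where $x\in\{\pm d^{-1/2}\}^d$, $y=d\,x(1)x(2)$ and $\gamma=\sqrt2/d$. With the exponential loss, softplus networks of any fixed depth and width $\widetilde O(d^2)$ therefore reach test error $\widetilde O(d^2/n)$. At this margin, the conditions of \cite{ttm} and \cite{tt} ask for at least $d^{6L+4}$ and $d^4$ neurons.

\subsubsection{The logistic loss}
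For $f(z)=\log(1+e^{-z})$ the ratio $f/|f'|$ is unbounded, so a separate argument is needed. Write
\[
\Eh(w)=\frac1n\sum_i|f'(y_i\Phi(w,x_i))|.
\]

\begin{theorem}[Logistic loss]\label{thm:log}
Let $f$ be the logistic loss, let Assumption \ref{a:act} hold, and let $\eta$ be as in \eqref{eq:width}. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Let $L$ be arbitrary, let Assumption \ref{a:sep} hold, and let $\eps\in(0,1)$. Take $T=1$ in $\Lambda$ and suppose that $m\ge C^L\Lambda^{20}/(\alpha\gamma^2\eps^2)$. Then GD reaches $\Eh\le\eps$ within $C^L\Lambda^{11}/(\eta\gamma^2\eps^2)$ steps. The first such iterate has test error at most $30\eps+C^L\Lambda^{13}/(\gamma^2\eps^2n)$.
\item[(b)] Let $L=1$, let $\sigma$ be band-limited, and let the shallow NTK have margin $\gamma\le1$. If $\theta>0$ and $m\ge C_\theta\Lambda^{C_\theta}\gamma^{-2-\theta}$, then $\max_{t\le T}\|w_t-w_0\|\le\Lambda^8/\gamma$ and
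\[
\Fh(w_T)\le\frac{C\Lambda^{14}}{\gamma^2\eta T},\qquad
\E_{x,y}\min\{1,f(y\Phi(w_T,x))\}\le15\,\Fh(w_T)+\frac{C\Lambda^{17}}{\gamma^2n}.
\]
\end{enumerate}
\end{theorem}

Part (b) uses the same loss as \cite{ttm}, and its margin condition follows from theirs. Indeed, for $L=1$ we have $\gamma_q^2=\E_{w_0}\|\sum_iq_iy_i\nabla\Phi(w_0,x_i)\|^2$. If the finite-width tangent features have margin $\gamma$ with probability at least $1/2$ over $w_0$, then $\gamma_q\ge\gamma/\sqrt2$.

\subsection{Optimality of the exponent two}
\begin{theorem}[Lower bound]\label{thm:lower}
Let $L=1$, $\sigma=\sin$ and $\theta\in(0,1)$. For arbitrarily small $\gamma$ there is a distribution, in dimension $d\le1/\gamma$ and with NTK margin $\gamma$, that has the following property. Every network with $m\le\gamma^{-2+\theta}$ and $\|w\|\le\exp(\gamma^{-\theta/4})$ satisfies $\Pr_{x,y}(y\Phi(w,x)\le1)\ge1/4$.
\end{theorem}

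These networks have truncated test loss at least $1/(8e)$. Hence the conclusions of Theorems \ref{thm:main} and \ref{thm:log}(b) fail at such widths, already for $n=T=\lceil\gamma^{-3}\rceil$ and a constant step-size. The exponent $2$ in Theorem \ref{thm:log}(b), and in Corollary \ref{cor}(ii) with $L=1$, cannot be lowered.

\section{Conclusions and Future Directions}
The width $\gamma^{-4}$ is what a Hessian bound needs in order to keep the tangent features within $\gamma$ of their initial values. GD can learn at smaller widths, because the margin is more stable than that bound suggests. Several questions remain.
\begin{itemize}
\item Does Theorem \ref{thm:log}(b) extend to deep networks?
\item Is the exponent $3$ in Corollary \ref{cor}(i) sharp, for instance for $\tanh$?
\item Deep networks have about $m^2$ parameters, so Theorem \ref{thm:lower} does not carry over. Can depth push the exponent below $2$?
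\end{itemize}

\appendix
\section*{Appendix}
\section{Preliminaries: derivatives near initialization}\label{app:pre}
In Appendices \ref{app:pre} and \ref{app:main} the width satisfies \eqref{eq:width}, whose constant is chosen last. Thus $1/\alpha$, $2/\gamma$ and $L$ are at most $m\le e^\Lambda$, and we may assume that $\Lambda$ exceeds any given constant. Besides standard tail bounds \cite{ver}, we use three results.
\begin{itemize}
\item \emph{Hanson--Wright} \cite{ver}. If $v\sim N(0,I_m)$ and $1\le t\le m$, then $|v^\top Mv-\tr M|\le C\|M\|_2\sqrt{mt}$ with probability at least $1-2e^{-t}$.
\item \emph{Hypercontractivity} \cite{janson}. A polynomial $P$ of degree at most $l$ satisfies $\|P\|_{L^r}\le(r-1)^{l/2}\|P\|_{L^2}$ for $r\ge2$. By Minkowski's inequality this extends to vector-valued $P$.
\item \emph{P\'olya's inequality} \cite{polya}. If a real polynomial $P$ has degree $j\ge1$ and leading coefficient $a$, then $\{t\in\R:|P(t)|\le b\}$ has Lebesgue measure at most $4(b/|a|)^{1/j}$.
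\end{itemize}
Fix $s_0\in(0,1]$ so that $\{|\operatorname{Im}z|\le2s_0\}$ lies inside the strip of Assumption \ref{a:act}. On $\{|\operatorname{Im}z|\le s_0\}$ we have $|\sigma'|,|\sigma''|\le C$ and $|\sigma(z)|\le C|z|$. Call an input $x$ \emph{typical} if $\|W_{1,0}x\|\le3\sqrt m$.

\begin{lemma}\label{lem:init}
With probability at least $1-\delta/5$ the following hold.
\begin{enumerate}
\item $\|W_{\ell,0}\|_2\le3\sqrt m$ for $\ell\ge2$. All $x_i$ are typical, and a fresh input is typical with probability at least $1-1/n$.
\item $\|h^\ell(w_0,x_i)\|\le2$ and $|\Phi(w_0,x_i)|\le C\sqrt\Lambda$ for all $i,\ell$.
\item For typical $x$ and $w\in\B(\sqrt m)$, we have $\|h^\ell\|\le4^\ell$. The first two derivatives of $z^\ell$ along any unit direction in weight space have norm at most $C^L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each spectral bound fails with probability at most $e^{-m/2}$, and a fixed input is atypical with probability at most $e^{-2m}$. A union bound and Markov's inequality give the first claim.

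Conditionally on the earlier layers, $\|h^\ell\|\le\|z^\ell\|/\sqrt m\le(1+C\sqrt{\Lambda/m})\|h^{\ell-1}\|$ with probability at least $1-e^{-4\Lambda}$. Given the hidden layers, $\Phi\sim N(0,\|h^L\|^2)$. This gives the second claim.

On $\B(\sqrt m)$ the bounds $3\sqrt m$ become $4\sqrt m$, so $\|h^\ell\|\le4^\ell$. Denote directional derivatives by dots. Then $\|\dot z^1\|\le1$, $\ddot z^1=0$, and
\[
\|\dot z^{\ell+1}\|\le4^\ell+4\|\dot z^\ell\|,\qquad
\|\ddot z^{\ell+1}\|\le2\|\dot z^\ell\|+C\|\dot z^\ell\|^2+4\|\ddot z^\ell\|.
\]
The third claim follows.
\end{proof}

Our losses satisfy $f(z)\le e^{|z|}$. Given hidden layers with $\|h^L(w_0,x_i)\|\le2$, the mean of $\Fh(w_0)$ is therefore at most $2e^2$.

Let $J_i(w)=\partial\Phi(w,x_i)/\partial z^2$, a row vector. Then
\begin{equation}\label{eq:W2}
\nabla_{W_2}\Phi(w,x_i)=J_i(w)^\top h^1(w,x_i)^\top .
\end{equation}

\begin{lemma}\label{lem:pos}
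There is a constant $C_1\ge1$ with the following property. On the event of Lemma \ref{lem:init}, except with probability $\delta/5$, some unit vector $b$ satisfies $J_i(w)b\ge C_1^{-L}$ for all $i$ and all $w\in\B(C_1^{-L}\sqrt{m/\Lambda})$.
\end{lemma}
\begin{proof}
For $L=1$ we have $J_i=1$. Let $L\ge2$, $U_\ell=W_\ell/\sqrt m$ and $D_\ell=\operatorname{diag}\sigma'(z^\ell)$, so that $J_i=U_{L+1}D_LU_L\cdots U_3D_2$.

First work at $w_0$. Let $\bar J=U_{L+1}\cdots U_3$, which does not depend on $i$. Define
\[
M_2=D_2,\qquad M_\ell=D_\ell U_\ell M_{\ell-1}U_\ell^\top,\qquad t_\ell=\tr M_\ell/m .
\]
Then $J_i\bar J^\top=U_{L+1}M_LU_{L+1}^\top$. The matrix $M_{\ell-1}$ is independent of $W_\ell$ and has norm at most $9^L$. By Hanson--Wright, every diagonal entry of $U_\ell M_{\ell-1}U_\ell^\top$ is within $\xi=C9^L\sqrt{\Lambda/m}$ of $t_{\ell-1}$. Hence $|t_\ell-t_{\ell-1}\tr D_\ell/m|\le\xi$ and $|J_i\bar J^\top-t_L|\le\xi$.

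Assumption \ref{a:act} and Hoeffding's inequality give $c\le\tr D_\ell/m\le1$. Therefore $J_i\bar J^\top\ge c^L-L\xi\ge c^L/2$. Since $\|\bar J\|\le3^L$, the vector $b=\bar J^\top/\|\bar J\|$ satisfies $J_i(w_0)b\ge C^{-L}$.

Now let $w\in\B(R)$ with $R\le\sqrt m$. Telescope $J_i(w)-J_i(w_0)$, keeping initial factors to the left of each difference. A difference in $U_\ell$ contributes at most $4^LR/\sqrt m$. A difference in $D_\ell$ is multiplied on the left by the initial row vector $v=U_{L+1}D_L\cdots U_{\ell+1}$. Given the hidden layers, the entries of $v$ are centered Gaussians of variance at most $9^L/m$, so $\|v\|_\infty\le C^L\sqrt{\Lambda/m}$. Thus
\[
\|v(D_\ell(w)-D_\ell(w_0))\|\le C\|v\|_\infty\|z^\ell(w)-z^\ell(w_0)\|\le C^LR\sqrt{\Lambda/m}.
\]
It follows that $\|J_i(w)-J_i(w_0)\|\le C^LR\sqrt{\Lambda/m}$, which proves the bound for large $C_1$. We used $O(nmL)$ tail bounds, and each can be taken to fail with probability at most $2e^{-4\Lambda}$.
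\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\subsection{Many neurons are stable}
\begin{lemma}\label{lem:stable}
Fix the sample and $q\in\Delta_n$. Let $\lambda\ge e^{-\Lambda}$, and suppose that $p_0=\mu(N_q\ge\lambda)\ge e^{-\Lambda}$. Then there is a set $U$ with $\mu(U)\ge cp_0\Lambda^{-3/2}$ such that
\[
|g_q(u+v)|\ge c\lambda\Lambda^{-3}\qquad\text{for all }u\in U\text{ and }\|v\|\le c\Lambda^{-3}.
\]
\end{lemma}
\begin{proof}
Write $g=g_q$. For independent $u,u'\sim\mu$ define
\[
\psi(\theta)=g(u\cos\theta+u'\sin\theta),\qquad S=\max_{\theta\in\R}|\psi(\theta)|,\qquad
\mathcal G=\{(u^\top x_i)^2+(u'^\top x_i)^2\le8\Lambda\ \ \forall i\}.
\]
Then $\Pr(\mathcal G^c)\le ne^{-4\Lambda}\le e^{-3\Lambda}$. Rotating the pair $(u,u')$ translates $\psi$, and it preserves $S$, $\mathcal G$ and the law of the pair.

On $\mathcal G$, the function $\psi$ is holomorphic and bounded by $C\sqrt\Lambda\le e^\Lambda$ on the strip $|\operatorname{Im}\theta|\le\beta:=c/\sqrt\Lambda$. Let $S'\ge\max\{S,e^{-2\Lambda}\}$ and $k=3\Lambda/\beta=C\Lambda^{3/2}$. The three-lines theorem gives $|\psi|\le eS'$ on $|\operatorname{Im}\theta|\le1/k$. By Cauchy's estimate,
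\begin{equation}\label{eq:cauchy}
|\psi^{(j)}(\theta)|\le e\,j!\,k^jS'\qquad(\theta\in\R,\ j\ge0).
\end{equation}
Put $\lambda'=\lambda/(40k^2)$, and note that $2\lambda'\ge e^{-2\Lambda}$.

\emph{Step 1: $S$ is often large.} We have
\[
\psi(0)=g(u),\qquad\psi'(0)=\nabla g(u)^\top u',\qquad\psi''(0)=u'^\top\nabla^2g(u)u'-\nabla g(u)^\top u .
\]
Let $Q$ be the sum of their squares. Given $u$, we have $\E Q\ge N_q(u)^2$, and $\E Q^2\le81(\E Q)^2$ by hypercontractivity. The Paley--Zygmund inequality gives $\Pr(Q\ge N_q(u)^2/2\mid u)\ge1/324$. On $\mathcal G\cap\{S<2\lambda'\}$, however, \eqref{eq:cauchy} gives $Q\le3(4ek^2\lambda')^2<\lambda^2/2$. Hence
\[
\Pr(\mathcal G,\ S\ge2\lambda')\ge p_0/324-e^{-3\Lambda}\ge cp_0 .
\]

\emph{Step 2: choice of $U$.} Let $\mathcal A=\mathcal G\cap\{|g(u)|\ge\max(\lambda',S/2)\}$ and $\nu=1/(18k)$. Consider a rotation orbit inside $\mathcal G$. If $S\ge2\lambda'$, then $|\psi'|\le ekS$, so $|\psi|\ge S/2$ on an arc of length $1/(ek)$. At least a fraction $\nu$ of the orbit then lies in $\mathcal A$. If $S<2\lambda'$, every point of the orbit with $|\psi|\ge\lambda'$ lies in $\mathcal A$. Averaging over rotations gives both
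\[
\Pr(\mathcal A)\ge c\nu p_0\qquad\text{and}\qquad\Pr(\mathcal A)\ge\nu\Pr(\mathcal G,\ |g(u)|\ge\lambda').
\]
Let $p'=\mu(|g|\ge\lambda')$. The first bound gives $p'\ge\Pr(\mathcal A)\ge2e^{-3\Lambda}$, and the second then gives $\Pr(\mathcal A)\ge\nu p'/2$.

Define $U=\{u:\Pr(\mathcal A\mid u)\ge\nu/4\}$. The conditional probability vanishes unless $|g(u)|\ge\lambda'$, so $\Pr(\mathcal A)\le\mu(U)+\nu p'/4$. Thus $\mu(U)\ge\Pr(\mathcal A)/2\ge cp_0/k$.

\emph{Step 3: stability on $U$.} Fix $u\in U$, a unit vector $v$ and $j\ge1$. On $\mathcal A$, \eqref{eq:cauchy} gives $|\psi^{(j)}(0)|\le b_j:=2e\,j!\,k^j|g(u)|$. Write $u'=\xi v+u''$ with $u''\perp v$. By the chain rule, $\psi^{(j)}(0)$ is a polynomial in $\xi$ of degree at most $j$. Its coefficient of $\xi^j$ is $\partial_v^jg(u)$, whatever the value of $u''$.

The density of $\xi$ is at most $1/2$. If this coefficient is nonzero, P\'olya's inequality therefore yields
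\[
\nu/4\le\Pr(\mathcal A\mid u)\le2\big(b_j/|\partial_v^jg(u)|\big)^{1/j}.
\]
In all cases $|\partial_v^jg(u)|\le2e\,j!\,(144k^2)^j|g(u)|$. The Taylor series of $t\mapsto g(u+tv)$ converges to it for $|t|<s_0$. For $|t|\le1/(1728k^2)$ we obtain
\[
|g(u+tv)-g(u)|\le2e|g(u)|\sum_{j\ge1}12^{-j}\le|g(u)|/2 .
\]
Hence $|g(u+tv)|\ge\lambda'/2$.
\end{proof}

\subsection{The margin on a large ball}
Call $q\in\Delta_n$ \emph{$K$-atomic} if it is an average of $K$ vertices, with repetition allowed. There are at most $n^K$ such points. We use Maurey's sampling argument. Given $q$ and Hilbert-space vectors $v_i$ of norm at most $A$, drawing $K$ indices from $q$ shows that some $K$-atomic $q'$ has $\|\sum_i(q_i-q_i')v_i\|\le A/\sqrt K$. Define
\[
R_0=\frac{\sqrt{\alpha m}}{C_1^L\Lambda^4},\qquad
\bar\gamma=\frac{\gamma}{C_1^L\Lambda^5},\qquad
K_0=\Big\lceil\frac{100\Lambda^{10}}{\gamma^2}\Big\rceil,\qquad
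H_q(w)=\Big\|\sum_iq_iy_ih^1(w,x_i)\Big\|.
\]

\begin{proposition}\label{prop}
Let Assumptions \ref{a:act} and \ref{a:sep} hold. On the events of Lemmas \ref{lem:init} and \ref{lem:pos}, except with probability $\delta/5$, every $w\in\B(R_0)$ satisfies
\begin{align}
H_q(w)&\ge2\Lambda^{-5}\Gamma_\alpha(q)&&\text{for all $K_0$-atomic }q,\label{eq:atomic}\\
\Big\|\sum_iq_iy_i\nabla\Phi(w,x_i)\Big\|&\ge\bar\gamma&&\text{for all }q\in\Delta_n.\label{eq:margin}
\end{align}
\end{proposition}
\begin{proof}
Condition on the sample, fix $q$, and write $\Gamma=\Gamma_\alpha(q)$. Let $\lambda_j=2^{j-1}\Gamma$ for $j\ge0$, and let $j_*$ be the first index with $\mu(N_q\ge\lambda_{j_*})\le\alpha$. Since $\int N_q^2d\mu\le C$, Markov's inequality gives $j_*\le C\Lambda$. Deleting the set $\{N_q\ge\lambda_{j_*}\}$ shows that
\[
\Gamma^2\le\Gamma^2/4+\sum_{j<j_*}4\lambda_j^2\,\mu(N_q\ge\lambda_j).
\]
So some level $\lambda\ge\gamma/2$ has $p_0=\mu(N_q\ge\lambda)>\alpha$ and $\lambda^2p_0\ge c\Gamma^2/\Lambda$. Take $U$ from Lemma \ref{lem:stable}, and put $p=\mu(U)\ge c\alpha\Lambda^{-3/2}$.

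Except with probability $e^{-pm/8}$, at least $pm/2$ rows of $W_{1,0}$ lie in $U$. For any $w\in\B(R_0)$, the number of rows that have moved by more than $c\Lambda^{-3}$ is at most $C\Lambda^6R_0^2\le C\alpha m\Lambda^{-2}\le pm/4$. Writing $u_j$ for the rows of $W_1$, we get
\[
H_q(w)^2=\frac1m\sum_jg_q(u_j)^2\ge cp\lambda^2\Lambda^{-6}\ge c\Gamma^2\Lambda^{-17/2}\ge4\Gamma^2\Lambda^{-10}.
\]
By \eqref{eq:width}, $n^{K_0}\exp(-c\alpha m\Lambda^{-3/2})\le\delta/5$. A union bound proves \eqref{eq:atomic}.

Fix $w\in\B(R_0)$. Since $\|h^1(w,x_i)\|\le4$, Maurey's argument and \eqref{eq:atomic} give $H_q(w)\ge\gamma\Lambda^{-5}$ for \emph{every} $q\in\Delta_n$. By \eqref{eq:W2},
\[
\Big\|\sum_iq_iy_i\nabla\Phi(w,x_i)\Big\|\ge\Big\|\sum_iq_i\,(J_i(w)b)\,y_ih^1(w,x_i)\Big\|.
\]
By Lemma \ref{lem:pos}, the weights $q_iJ_i(w)b$ are nonnegative and sum to at least $C_1^{-L}$. Normalizing them proves \eqref{eq:margin}.
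\end{proof}

\subsection{Proof for the training loss}
Write $\Fh_t=\Fh(w_t)$ and $\Eh_t=\Eh(w_t)$. Let $G=C^L\ge1$ bound $\|\nabla\Phi\|$ and $\|\nabla^2\Phi\|_2$ as in Lemma \ref{lem:init}. On $\B(\sqrt m)$, the function $\log\Fh$ is $G$-Lipschitz, and $\nabla\Fh$ has local Lipschitz constant at most $2G^2\Fh$. By \eqref{eq:width} we may assume $\eta\le1/(6G^2\max\{1,\Fh_0\})$.

Suppose that $w_t\in\B(R_0)$ and $\Fh_t\le\Fh_0$. The next step has length at most $1/G$, so $\Fh$ changes by at most a factor $e$ along it. The gradient is thus $1/\eta$-Lipschitz along the step. Together with \eqref{eq:margin}, applied with $q_i\propto|f'(y_i\Phi(w_t,x_i))|$, this gives
\begin{equation}\label{eq:descent}
\Fh_{t+1}\le\Fh_t-\frac\eta2\|\nabla\Fh(w_t)\|^2,\qquad\|\nabla\Fh(w_t)\|\ge\bar\gamma\Eh_t .
\end{equation}
We have not yet used $-f'\ge f/\kappa$, so \eqref{eq:descent} also holds for the logistic loss.

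Under Assumption \ref{a:loss} we have $\Eh_t\ge\Fh_t/\kappa$, and hence
\[
\|w_{t+1}-w_t\|\le\frac{2(\Fh_t-\Fh_{t+1})}{\|\nabla\Fh(w_t)\|}\le\frac{2\kappa}{\bar\gamma}\log\frac{\Fh_t}{\Fh_{t+1}} .
\]
Lemma \ref{lem:init} gives $\Fh_0\le e^\Lambda$, and we saw that $\Fh_{t+1}\ge\Fh_t/e$. The steps with $\Fh_t\ge1/T$ therefore have total length at most $6\kappa\Lambda/\bar\gamma$. The other steps before time $T$ have total length at most $\eta G\le1$. By \eqref{eq:width}, $7\kappa\Lambda/\bar\gamma\le R_0$. Induction now shows that all iterates up to time $T$ lie in $\B(7\kappa\Lambda/\bar\gamma)$. Finally,
\[
\frac1{\Fh_{t+1}}-\frac1{\Fh_t}\ge\frac{\Fh_t-\Fh_{t+1}}{\Fh_t^2}\ge\frac{\eta\bar\gamma^2}{2\kappa^2}.
\]
Summing over $t<T$ completes the proof of \eqref{eq:train}.

\subsection{Proof for the test loss}
\begin{lemma}\label{lem:gen}
Fix $\chi:\R\to(0,1]$ such that $\log\chi$ is $1$-Lipschitz. On the event of Lemma \ref{lem:init}, except with probability $\delta/5$, every $w\in\B(\sqrt m)$ satisfies
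\[
\E_{x,y}\chi(y\Phi(w,x))\le\frac{15}n\sum_i\chi(y_i\Phi(w,x_i))+\frac{C^L\Lambda(1+\|w-w_0\|^2)}n .
\]
\end{lemma}
\begin{proof}
Fix $w\in\B(\sqrt m)$ and a typical $x$. Let $v_t=w+\tau\zeta_t$, where the real and imaginary parts of $\zeta_t$ are independent standard Brownian motions in weight space. Stop when a coordinate of some $z^\ell(v_t,x)$, $\ell\le L+1$, has moved by $s_0$, or when some $\|W_\ell\|_2$, $\ell\ge2$, reaches $5\sqrt m$.

Until then each of these coordinates is holomorphic in the weights. The recursion in Lemma \ref{lem:init}, with larger constants, bounds its gradient by some $G'=C^L$. Holomorphic functions are harmonic. By It\^o's formula, the real and imaginary parts of each stopped coordinate are martingales with quadratic variation at most $\tau^2G'^2t$.

Take $\tau=s_0/(4G'\sqrt\Lambda)$. By the exponential martingale inequality, a given stopped coordinate moves by $s_0$ by time $1$ with probability at most $4e^{-4\Lambda}$. By L\'evy's maximal inequality, the spectral condition is triggered by time $1$ with probability at most $4Le^{-m/2}$. So with probability at least $1-1/n$ no stop occurs by time $1$, and then $|\Phi(v_1,x)-\Phi(w,x)|\le1$.

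For complex weights $v$, put $\ell(v;x,y)=\chi(y\operatorname{Re}\Phi(v,x))$ if all hidden preactivations lie in $\{|\operatorname{Im}z|\le s_0\}$, and put $\ell=1$ otherwise. Let $Q_w$ be the law of $w+\tau\zeta_1$. For typical $x$ we have shown
\begin{equation}\label{eq:compare}
\chi(y\Phi(w,x))\le e\,\E_{Q_w}\ell+1/n,\qquad\E_{Q_w}\ell\le e\,\chi(y\Phi(w,x))+1/n .
\end{equation}

We finish with the usual PAC-Bayes argument \cite{catoni}, conditionally on $w_0$. Let $\mathcal L(v)$ and $\widehat{\mathcal L}(v)$ be the population and sample means of $\ell$. Since $\ell\in[0,1]$, we have $\E_{x,y}e^{-\ell}\le e^{-\mathcal L/2}$, so $\exp(n(\mathcal L/2-\widehat{\mathcal L}))$ has mean at most $1$. Average this over $v\sim Q_{w_0}$, and apply Markov's inequality and the Donsker--Varadhan formula. Except with probability $\delta/5$, all $w$ satisfy
\[
\E_{Q_w}\mathcal L\le2\,\E_{Q_w}\widehat{\mathcal L}+\frac2n\Big(\frac{\|w-w_0\|^2}{2\tau^2}+\log\frac5\delta\Big).
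\]
Combine this with \eqref{eq:compare}. Atypical test inputs add at most $1/n$.
\end{proof}

Taking $\chi=\min\{1,f\}$ and using \eqref{eq:train} gives \eqref{eq:test}. The total failure probability is at most $4\delta/5$. This proves Theorem \ref{thm:main}.\qed

\section{Proof of Corollary \ref{cor}}
\paragraph{Part (i).}
We have $\int\langle v,\nabla g_q\rangle\,d\mu\ge\gamma$ and $|\langle v,\nabla g_q\rangle|\le1$. Deleting a set of measure $\gamma/2$ leaves an integral of at least $\gamma/2$. Now apply Cauchy--Schwarz.

\paragraph{Part (ii).}
Define $M_q(u)^2=\sum_{k\ge0}\|\nabla^kg_q(u)\|^2/k!$. Let $g_{[l]}$ be the Hermite component of $g_q$ of degree $l$. Then
\[
\|g_{[l]}\|_{L^2}=\frac{\|\int\nabla^lg_q\,d\mu\|}{\sqrt{l!}}\le\min\Big\{\gamma_q,\frac{C^l}{\sqrt{l!}}\Big\},\qquad
\sum_k\frac{\|\nabla^kg_{[l]}\|_{L^2}^2}{k!}=2^l\|g_{[l]}\|_{L^2}^2 .
\]
Use hypercontractivity and $\min\{a,b\}\le a^{1-\eps}b^\eps$. For $r\ge2$ and $\eps\in(0,1)$ this gives
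\begin{equation}\label{eq:hyper}
\|M_q\|_{L^r}\le\sum_l(2r)^{l/2}\|g_{[l]}\|_{L^2}\le C_{r,\eps}\,\gamma_q^{1-\eps}.
\end{equation}
We may assume $\theta<4$, and we take $r=4$ and $\eps=\theta/4$. By H\"older's inequality, the $L^2$ norm of $(g_q,\nabla g_q)$ on a set of measure $\alpha$ is at most $C_\theta\alpha^{1/4}\gamma^{-\theta/4}\gamma_q$. Therefore
\begin{equation}\label{eq:rel}
\Gamma_\alpha(q)\ge\gamma_q/2\qquad\text{whenever }\alpha\le c_\theta\gamma^\theta .
\end{equation}

\paragraph{Part (iii).}
By Markov's inequality, $\sum_iq_i(u^\top x_i)^2\le4$ on a set of measure at least $3/4$. For such $u$, the indices with $|u^\top x_i|\le3$ have $q$-mass at least $5/9$. Since $\sigma''$ is positive and continuous,
\[
\|\nabla^2g_q(u)\|\ge\sum_iq_i\sigma''(u^\top x_i)\,y_ix_i^\top Ax_i\ge c\gamma .
\]
A set of such $u$ of measure $1/4$ survives any deletion of measure $1/2$.

\paragraph{Part (iv).}
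We first compare the deep kernel with the shallow one, in the spirit of \cite{bb}. Put $t=x^\top x'$, $\Sigma_0=\Theta_0=t$ and $t_\ell=\beta^{-2}+\Sigma_\ell(1)$. The NTK $\Theta_L$ is given by the recursion \cite{williams,jacot}
\[
\Sigma_{\ell+1}=\frac2\pi\arcsin\frac{\Sigma_\ell}{t_\ell},\qquad
\dot\Sigma_{\ell+1}=\frac2\pi(t_\ell^2-\Sigma_\ell^2)^{-1/2},\qquad
\Theta_{\ell+1}=\Sigma_{\ell+1}+\dot\Sigma_{\ell+1}\Theta_\ell .
\]
These are power series in $t$ with nonnegative coefficients, and $\Theta_\ell$ is odd. For odd $k$, the $k$th coefficient $b_k$ of $t\dot\Sigma_1$ lies between $ck^{-1/2}t_0^{-k}$ and $t_0^{-k}$. For $\ell\ge1$ we have $\Sigma_\ell(t_0)\le1$ and $\dot\Sigma_{\ell+1}(t_0)\le1$, because $t_\ell\ge9$. By induction, the $k$th coefficient of $\Theta_L$ is at most $(L+1)t_0^{-k}$.

Let $\tau_k=\|\sum_iq_iy_ix_i^{\otimes k}\|^2\le1$. The margin gives $\gamma^2\le(L+1)\sum_{k\text{ odd}}t_0^{-k}\tau_k$. The terms with $k>C\log(2L/\gamma)$ contribute at most $\gamma^2/2$ to the right side. Hence
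\[
\|\nabla g_q\|_{L^2}^2=\sum_{k\text{ odd}}b_k\tau_k\ge\gamma'^2 .
\]
The term $b_k\tau_k$ is the squared norm of the Hermite component of $\nabla g_q$ of degree $k-1$. Since $t_0\ge10$, hypercontractivity gives
\[
\|\nabla g_q\|_{L^4}\le\sum_l3^{l/2}\min\{\|\nabla g_q\|_{L^2},t_0^{-l/2}\}\le C\|\nabla g_q\|_{L^2}^{1-\theta/4},
\]
where we split the sum at the index where the two entries of the minimum cross. H\"older's inequality concludes the proof as in part (ii).\qed

\section{The logistic loss: proof of Theorem \ref{thm:log}}
\subsection{Part (a)}
The width satisfies \eqref{eq:width} with $\kappa=1/\eps$, and Lemma \ref{lem:init} gives $\Fh_0\le\Lambda$. As long as $\Eh_t>\eps$ and $w_t\in\B(R_0)$, \eqref{eq:descent} yields
\[
\|w_{t+1}-w_t\|\le\frac{2(\Fh_t-\Fh_{t+1})}{\bar\gamma\eps},\qquad\Fh_t-\Fh_{t+1}\ge\frac{\eta\bar\gamma^2\eps^2}2 .
\]
These steps have total length at most $2\Lambda/(\bar\gamma\eps)\le R_0$, so they stay in the ball. There are at most $2\Lambda/(\eta\bar\gamma^2\eps^2)$ of them. Apply Lemma \ref{lem:gen} with $\chi=|f'|$, which is at least $1/2$ on $(-\infty,0]$.\qed

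\subsection{Part (b)}
Define $\eps>0$ by $1-10\eps=2/(2+\theta)$. For large $C_\theta$, the width condition makes $m$ as large as we wish and gives
\[
\frac1{\gamma\sqrt m}\le m^{-5\eps},\qquad\Lambda^{20}\le m^\eps .
\]
Apply \eqref{eq:rel} with $\eps$ in place of $\theta$ and with $\alpha=m^{-\eps}$. The data are $(\gamma/2,\alpha)$-separable, Proposition \ref{prop} applies, and $R:=\Lambda^8/\gamma\le R_0/2$.

Fix $w\in\B(R_0)$ and $q\in\Delta_n$. Maurey's argument in $\R^m\oplus L^2$ gives a $K_0$-atomic $q'$ for which $|H_q(w)-H_{q'}(w)|$ and $|\gamma_q-\gamma_{q'}|$ are at most $\gamma\Lambda^{-5}/4$. By \eqref{eq:atomic} and \eqref{eq:rel},
\begin{equation}\label{eq:relmargin}
H_q(w)\ge\gamma_q\Lambda^{-5}/2 .
\end{equation}
Write $\vartheta_j=(a_j,u_j)$ for the output weight and input weights of neuron $j$. Except with probability $\delta/10$, all $|a_{j,0}|$ and $|u_{j,0}^\top x_i|$ are at most $C\sqrt\Lambda$.

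\paragraph{Step 1: few neurons are strongly correlated with any $q$.}
We claim that, except with a further probability $\delta/10$,
\begin{equation}\label{eq:envelope}
\sum_j\big(M_q(u_{j,0})-m^\eps\gamma_q\big)_+^2\le C\Lambda^2m^{2\eps}\qquad\text{for all }q\in\Delta_n .
\end{equation}
By \eqref{eq:hyper} with $r=6/\eps$ and Markov's inequality, $\mu(M_q\ge m^\eps\gamma_q)\le m^{-2}$. For fixed $q$, the probability that more than $3K\Lambda$ neurons start in this set is at most $e^{-3K\Lambda}$. A union bound excludes this for all $K\ge1$ and all $K$-atomic $q$.

Now let $q$ be arbitrary. Each $M_q(u_{j,0})$ is the norm of a $q$-average of Hilbert-space vectors of norm at most $C\sqrt\Lambda$. Draw $K$ indices from $q$ and use the bounded-differences inequality. Some $K$-atomic $q'$ then satisfies
\[
\gamma_{q'}\le\gamma_q+C/\sqrt K,\qquad\max_j|M_q(u_{j,0})-M_{q'}(u_{j,0})|\le C\Lambda/\sqrt K .
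\]
So for every $K$, all but $3K\Lambda$ terms in \eqref{eq:envelope} are at most $Cm^{2\eps}/K$. Every term is also at most $C\Lambda$. The $i$th largest term is therefore at most $C\Lambda m^{2\eps}/i$, and \eqref{eq:envelope} follows.

\paragraph{Step 2: few neurons move far.}
We prove by induction on $t\le T$ that the first $t$ steps have total length at most $R$. By the induction hypothesis this length is at most $R+1\le2R$. Let $q_s\in\Delta_n$ be proportional to $(|f'(y_i\Phi(w_s,x_i))|)_i$. All sums over $s$ below run over $0\le s<t$. Since $\|\nabla\Fh(w_s)\|\ge\Eh_sH_{q_s}(w_s)$, \eqref{eq:relmargin} gives
\begin{equation}\label{eq:sums}
\eta\sum_s\Eh_s\gamma_{q_s}\le4\Lambda^5R,\qquad\eta\sum_s\Eh_s\le4\Lambda^5R/\gamma=4R^2/\Lambda^3 .
\end{equation}
Put $\omega_s=\eta\Eh_s/\sqrt m$ and $\phi_s(a,u)=a\,g_{q_s}(u)$. GD then reads $\vartheta_{j,s+1}=\vartheta_{j,s}+\omega_s\nabla\phi_s(\vartheta_{j,s})$. Let $l_j=\sum_s\omega_sM_{q_s}(u_{j,0})$. By \eqref{eq:envelope}, \eqref{eq:sums} and the triangle inequality,
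\[
l_j\le m^{-\eps}+\xi_j\quad\text{for some }\xi_j\ge0\text{ with }\|\xi\|\le m^{-\eps}R .
\]
Let $\pi_j$ be the path length of neuron $j$, and let $V_j$ be the sum of its squared step lengths. Minkowski's inequality gives $\sum_j\pi_j^2\le4R^2$, and \eqref{eq:descent} gives $\sum_jV_j\le2\eta\Fh_0\le1$.

Taylor's series and Cauchy--Schwarz show that $N_q(u+v)\le CM_q(u)$ for $\|v\|\le1$. Within distance $1$ of $\vartheta_{j,0}$, the function $\phi_s$ and its first two derivatives are thus bounded by $C\sqrt\Lambda\,M_{q_s}(u_{j,0})$. Call $j$ \emph{regular} if $l_j\le1/\Lambda$. By induction over the steps, a regular neuron has $\pi_j\le C\sqrt\Lambda\,l_j\le1$. Any other neuron has $\xi_j\ge l_j/2\ge1/(2\Lambda)$.

\paragraph{Step 3: the cumulative loss.}
Let $I_j=\sum_s\omega_s\phi_s(\vartheta_{j,s})$ and $I_j^0=\sum_s\omega_s\phi_s(\vartheta_{j,0})$. For regular $j$, expanding $\phi_s$ at $\vartheta_{j,s}$ gives
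\[
I_j-I_j^0\ge\sum_s\langle\vartheta_{j,s+1}-\vartheta_{j,s},\vartheta_{j,s}-\vartheta_{j,0}\rangle-C\sqrt\Lambda\,l_j\pi_j^2\ge-\frac{V_j}2-C\sqrt\Lambda\,l_j\pi_j^2 .
\]
Over the regular neurons, $\sum l_j\pi_j^2\le4m^{-\eps}R^2+\sum\xi_j\pi_j\le6m^{-\eps}R^2$.

For the other neurons we use that $\phi_s$ is linear in $a$:
\[
I_j=\sum_sa_{j,s}(a_{j,s+1}-a_{j,s})\ge-\frac{a_{j,0}^2+V_j}2 .
\]
Since $|I_j^0|\le C\sqrt\Lambda\,l_j$, this gives $I_j-I_j^0\ge-V_j/2-C\Lambda^3\xi_j^2$.

Next, $\sum_jI_j^0\ge-C\sqrt\Lambda\,\eta\sum_s\Eh_s$, because $|\Phi(w_0,x_i)|\le C\sqrt\Lambda$. Adding these bounds and using \eqref{eq:sums}, we get $\sum_jI_j\ge-CR^2/\Lambda^2$.

Convexity gives $f(z)\le f(\Lambda)+|f'(z)|(\Lambda-z)$, and $f(\Lambda)\le1/T$. Apply this at $z=y_i\Phi(w_s,x_i)$ and sum:
\begin{equation}\label{eq:cumul}
\eta\sum_s\Fh_s\le1+\Lambda\eta\sum_s\Eh_s-\sum_jI_j\le CR^2/\Lambda^2 .
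\end{equation}
By Cauchy--Schwarz, \eqref{eq:descent} and summation by parts,
\[
\Big(\sum_s\|w_{s+1}-w_s\|\Big)^2\le\Big(\sum_s\frac1{s+1}\Big)\,2\eta\sum_s(s+1)(\Fh_s-\Fh_{s+1})\le2\Lambda\eta\sum_s\Fh_s\le R^2 .
\]
This closes the induction. The training bound follows from \eqref{eq:cumul} with $t=T$, since the loss is nonincreasing. Lemma \ref{lem:gen} gives the test bound.\qed

\section{Proof of Theorem \ref{thm:lower}}
Let $\beta=\theta/7$, let $N$ be large, and put $d=\lceil N^\beta\rceil$. A random choice gives unit vectors $x_1,\dots,x_N\in\R^d$ with $|x_i^\top x_j|\le N^{-\beta/3}$ for $i\ne j$. Fix an odd $k\ge6/\beta$. By Gershgorin's theorem, the matrix with entries $(x_i^\top x_j)^k$ dominates $I/2$.

We have $\int\sin(u^\top x_i)\sin(u^\top x_j)\,d\mu=e^{-1}\sinh(x_i^\top x_j)$, and every term of the power series of $\sinh$ gives a positive semidefinite matrix. So for every labeling and every $q\in\Delta_N$,
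\[
\gamma_q^2\ge\frac1{2e\,k!\,N}=:\gamma^2 .
\]
The uniform distribution on these points therefore has NTK margin $\gamma$, whatever the labels.

For large $N$, the networks in the statement have $m\le N^{1-3\beta}$ and $\|w\|\le\rho:=\exp(N^\beta)$. On this ball $\|\nabla\Phi\|\le\|w\|\le\rho$. Take a $1/\rho$-net of the ball for each width. Together these nets have at most
\[
\sum_m(3\rho^2)^{m(d+1)}\le\exp(CN^{1-\beta})
\]
points. Draw the labels uniformly at random. By Hoeffding's inequality, a fixed net point has $y_i\Phi\le0$ for at least $N/4$ indices, except with probability $e^{-N/8}$. Hence some labeling has this property at all net points. Every network in the statement is within $1$ of a net point at all inputs, which proves the theorem.\qed

\end{document}
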